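\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\hto}{\rightsquigarrow}
\newcommand{\norme}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Optimization of bathymetry without bounded variation]{Optimization of bathymetry without a bound on the total variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper concerns the optimization of a sea bottom that enters the principal part of a planar Helmholtz equation. The finite element approximation of this problem is known to converge when the total variation of the bottom is penalized or constrained. We remove this assumption. With piecewise constant depths and Lagrange elements on the same mesh, the discrete minima converge to the continuous infimum for every cost that is the sum of a weakly continuous term and a convex integral of the depth, and the discrete waves accumulate at optimal waves of the homogenized problem. For tracking costs we obtain a rate with no regularity assumption. For general costs, a bound of size $o(1/h)$ on the total variation is enough. Examples show that this size and the convexity are both sharp, and that the total variation of the discrete optima can tend to infinity.
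\end{abstract}

\maketitle

\section{Introduction}
The shape of the sea bottom governs the propagation of long waves. One may therefore try to design it so as to shelter a region, or to recover it from observations of the surface. For time-harmonic waves of small amplitude, both tasks amount to minimizing a cost under a Helmholtz equation whose leading coefficient is the depth.

Cocquet, Riffo and Salomon \cite{CRS} proved that this problem has a solution, and that its finite element optima converge, when the total variation of the depth is penalized with a fixed weight or bounded by a fixed constant. Their computations use neither device. They observe that the total variation stays bounded in their two tests, and conjecture on this basis that their convergence theorem applies to them. This leaves open whether the unregularized scheme converges.

Without regularization, minimizing sequences may oscillate, and the continuous problem has to be relaxed by the homogenization method of Murat and Tartar \cite{Allaire,Tartar}; see \cite{BCM} for recent work on optimal scalar coefficients. The discrete problem raises a further difficulty. A depth that oscillates at the scale of the mesh is not resolved by the finite element space, so its discrete effective properties differ from the true ones. This is the origin of checkerboards in topology optimization \cite{DS}, and lattices are known to have effective conductivities that no continuous mixture in the same proportions can reach \cite{BF}. The optimizer could exploit this and converge to a value below the true infimum.

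The closest convergence results that we know do not meet this difficulty in the same form. Deckelnick and Hinze \cite{DH} and Hinze and Quyen \cite{HQ} use a finite element version of the discrete H-convergence of Eymard and Gallou\"et \cite{EG}. Their equation is coercive and their controls are all the symmetric matrices between two bounds, so that discrete limits are automatically admissible. Scalar controls are treated in \cite{CCLZ} in dimension one, and in \cite{Petersson} for the compliance, which leads to a convex problem. For the inverse conductivity problem, Rondi \cite{Rondi} and Felisi and Rondi \cite{FR} let the weight of the total variation vanish, but slowly with respect to the mesh size.

In this paper, we prove that no regularization is needed when the cost is a weakly continuous functional plus a convex integral of the depth (Theorem~\ref{thm:main}). This covers both cost functionals of \cite{CRS}, under the two-sided pointwise bounds assumed in their theorems. The proof has two steps. First, a discrete effective tensor lies between the true effective tensor and the mean depth. Second, every tensor in this interval is the true effective tensor of another sequence of depths, with the same mean and no larger cost. The first step also gives a discrete inf-sup condition that is uniform over all measurable depths.

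We complete this result in three ways. With an $L^2$ Tikhonov term, the computed depths form a minimizing sequence for the continuous problem. For tracking costs, the error on the optimal value is $O(|\log h|^{-1/4})$, and a depth that is optimal to this accuracy can be built from the discrete solution (Theorem~\ref{thm:rate}). For general costs, a constraint of size $o(1/h)$ or a weight much larger than $h$ suffices (Theorem~\ref{thm:general}), and these scales are sharp. We do not claim that the logarithmic rate is optimal. Nor do we decide whether the total variation is bounded in the two particular tests of \cite{CRS}: we show that convergence does not depend on it, and that it is unbounded for some smooth targets.

Section~\ref{sec:model} recalls the wave model. Section~\ref{sec:opt} describes the optimization problem and proves the monotonicity of its relaxation. Uniform bounds on the waves are the subject of Section~\ref{sec:bounds}. The convergence theorems are in Section~\ref{sec:disc}, and Section~\ref{sec:ex} contains the examples.

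\section{The wave model}\label{sec:model}
Let $\Omega\subset\R^2$ be a bounded connected Lipschitz polygon. The design region $D\subset\Omega$ is a nonempty finite union of open polygons, possibly $\Omega$ itself. We denote by $c$ the depth divided by that of the flat bottom, which is $1+q$ in \cite{CRS}. The amplitude of a wave with wavenumber $k>0$ solves
\[
\Div(c\nabla\psi)+k^2\psi=0\ \text{ in }\Omega,\qquad c\,\partial_n\psi-\ii k\psi=g\ \text{ on }\partial\Omega,
\]
where $g\in L^2(\partial\Omega)$. The scattering of a plane wave $\psi_{\rm inc}$ corresponds to $g=\partial_n\psi_{\rm inc}-\ii k\psi_{\rm inc}$. We fix $0<c_-<c_+$ with $1\in I:=[c_-,c_+]$, and set
\[
U=\{c\in L^\infty(\Omega;I)\ |\ c=1\text{ a.e. in }\Omega\setminus D\}.
\]
The total variation of $c$ in $\Omega$ is written $|Dc|$.

Scalars are identified with multiples of the identity, symmetric matrices are ordered as quadratic forms, and $|\cdot|$ is the operator norm on matrices. For a bounded open set $\omega$, $\M(\omega)$ is the set of measurable real symmetric matrix fields with $c_-\le A\le c_+$. Averages are written $\av{\cdot}$. Constants $C$ may depend on $\Omega,D,I,k,g$ and on the family of finite elements, but not on the coefficient or the mesh size.

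\section{The optimization problem and its relaxation}\label{sec:opt}

\subsection{Variational formulation and cost functionals}
For $A\in\M(\Omega)$, the state $\psi(A)\in H^1(\Omega)$ is defined by $a(A;\psi(A),\phi)=b(\phi)$ for all $\phi\in H^1(\Omega)$, where
\[
a(A;\psi,\phi)=\int_\Omega(A\nabla\psi\cdot\nabla\bar\phi-k^2\psi\bar\phi)-\ii k\int_{\partial\Omega}\psi\bar\phi,\qquad b(\phi)=\int_{\partial\Omega}g\bar\phi .
\]
It is well defined by Lemma~\ref{lem:cont} below. We study
\begin{equation}\label{eq:P}
j=\inf_{c\in U}J(c,\psi(c)),
\end{equation}
under one of the following assumptions on $J:U\times H^1(\Omega)\to\R$.
\begin{itemize}
\item[(A1)] $J$ is uniformly continuous on bounded sets for the norm of $L^1\times H^1$.
\item[(A2)] $J(c,\psi)=J_0(c,\psi)+\int_\Omega f(x,c)\,dx$, where $J_0$ is sequentially continuous for the (weak$^*$, weak) topology of $L^\infty\times H^1$, and $f\in C(\overline\Omega\times I)$ is convex in its second variable.
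\end{itemize}
By weak compactness (A2) implies (A1), and (A1) implies that $J$ is bounded on bounded sets. The damping and inverse problems of \cite{CRS} have costs proportional to $\int_{\Omega_0}|\psi-\psi_d|^2$ with $\Omega_0\subset\Omega$, and these satisfy (A2) with $f=0$.

\subsection{H-convergence and the control-to-state mapping}
We use the following classical facts, for which we refer to \cite[Chapters 1 and 2]{Allaire} and \cite{Tartar}.
\begin{itemize}
\item[(H1)] H-convergence defines a compact metrizable topology on $\M(\omega)$. It passes to open subsets, commutes with similarities of the plane, and is implied by convergence a.e.
\item[(H2)] Let $A_n$ H-converge to $A$ and $w_n\wto w$ in $H^1(\omega;\R)$. Then
\[
\liminf\int\zeta A_n\nabla w_n\cdot\nabla w_n\ge\int\zeta A\nabla w\cdot\nabla w\quad\text{for }0\le\zeta\in C_c^\infty(\omega).
\]
If $\Div(A_n\nabla w_n)$ converges strongly in $H^{-1}(\omega)$, then $A_n\nabla w_n\wto A\nabla w$ in $L^2(\omega)$.
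\item[(H3)] If $A$ is periodic, $A(n\,\cdot)$ H-converges to the constant matrix given by $A^{\rm hom}\xi\cdot\xi=\min_{w\text{ periodic}}\av{A(\xi+\nabla w)\cdot(\xi+\nabla w)}$, and $\av{A^{-1}}^{-1}\le A^{\rm hom}\le\av A$. If $A$ is diagonal and depends only on $x_1$, then $A^{\rm hom}=\diag(\av{1/A_{11}}^{-1},\av{A_{22}})$.
\item[(H4)] (Sequential laminates.) Let $c'\in(c_-,c_+]$, $\theta\in(0,1]$, and let $S\ge0$ have trace one. The matrix $A$ defined by
\[
\theta(A-c_-)^{-1}=(c'-c_-)^{-1}+(1-\theta)S/c_-
\]
is the H-limit of functions with values in $\{c_-,c'\}$ whose weak$^*$ limit is $\theta c'+(1-\theta)c_-$.
\end{itemize}

\begin{lemma}\label{lem:cont}
For $A\in\M(\Omega)$, the form $a(A;\cdot,\cdot)$ defines an isomorphism from $H^1(\Omega)$ onto its antidual, whose inverse is bounded uniformly in $A$. If $A_n$ H-converges to $A$, then $\psi(A_n)\wto\psi(A)$ in $H^1(\Omega)$.
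\end{lemma}

\begin{proof}
If $a(A;u,\cdot)=0$, the imaginary part of $a(A;u,u)$ shows that $u$ has zero trace. Extend $u$ by $0$ and $A$ by $1$. Then $\Re u$ and $\Im u$ solve $\Div(A\nabla w)+k^2w=0$ in $\R^2$. In the plane, a solution of such an equation with bounded measurable coefficients that vanishes on an open set is zero \cite{Alessandrini}. So $u=0$, and the Fredholm alternative applies.

If the uniform bound failed, there would be $A_n$ and $u_n$ with $\norme{u_n}_{H^1}=1$ and $a(A_n;u_n,\cdot)\to0$ in norm. Along a subsequence, $A_n$ H-converges to some $A$ and $u_n\wto u$. By (H2), $a(A;u,\cdot)=0$, so $u=0$. This contradicts the G\aa rding inequality
\begin{equation}\label{eq:garding}
c_-\norme{\nabla u_n}_{L^2}^2\le\Re a(A_n;u_n,u_n)+k^2\norme{u_n}_{L^2}^2 .
\end{equation}
The last assertion follows from the bound, (H2) and uniqueness.
\end{proof}

\subsection{Existence of a relaxed optimal solution}
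We write $c_n\hto(m,A)$ if $c_n\wto m$ weakly$^*$ and $c_n$ H-converges to $A$. Let $U^*$ be the set of all such limits of sequences in $U$. It is compact and metrizable, and (H2) with affine $w_n$ gives $A\le m$ on $U^*$. Under (A2), define
\begin{align*}
\Phi(m,A)&=\inf\Big\{\liminf\int_\Omega f(x,c_n)\ \Big|\ c_n\in U,\ c_n\hto(m,A)\Big\},\\
J^*(m,A)&=J_0(m,\psi(A))+\Phi(m,A).
\end{align*}
By a diagonal argument, $\Phi$ is lower semicontinuous and the infimum defining it is attained. By Lemma~\ref{lem:cont}, $J^*$ is the lower semicontinuous envelope of the cost in \eqref{eq:P}. Hence, as usual in the homogenization method,
\begin{equation}\label{eq:relax}
j=\min_{U^*}J^* .
\end{equation}

\subsection{Monotonicity of the relaxed cost}
The next result is the reason why the discretization cannot undercut $j$. Its proof needs no description of $U^*$ or $\Phi$.

\begin{theorem}\label{thm:mono}
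Let $f$ be as in (A2), $(m,B)\in U^*$, and $A\in\M(\Omega)$ with $B\le A\le m$ a.e. Then $(m,A)\in U^*$ and $\Phi(m,A)\le\Phi(m,B)$.
\end{theorem}

We begin with the periodic case. Fix a continuous convex function $\varphi$ on $I$. A triple of bounded fields $(m,A,e)$ is \emph{attainable} on $\omega$ if there are $c_n\in L^\infty(\omega;I)$ such that $c_n\hto(m,A)$ and $\varphi(c_n)$ has a weak$^*$ limit not larger than $e$. By (H1), attainability is preserved by (weak$^*$, H, weak$^*$) limits, and by gluing over finitely many disjoint open sets that cover $\omega$ up to a null set. Also, a constant triple that is attainable on a square is attainable on every bounded open set, and remains so when $A$ is rotated.

\begin{lemma}\label{lem:per}
Let $c$ be periodic on a square, with values in $I$ and mean $m$, and let $\mu_1\le\mu_2$ be the eigenvalues of $c^{\rm hom}$. If a symmetric matrix $A$ has eigenvalues $\lambda_i\in[\mu_i,m]$, $i=1,2$, then $(m,A,\av{\varphi(c)})$ is attainable.
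\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of constant matrices $A$ for which this triple is attainable. It contains $\diag(\mu_1,\mu_2)$. If two diagonal matrices of $\mathcal K$ have the same $i$-th entry, the segment between them lies in $\mathcal K$: alternate them in layers orthogonal to the $i$-th axis and use (H3).

Let $c^\sharp(x_1)$ be a periodic function of one variable with the same distribution as $c$. For $\tau\in[0,1]$, the function $c_\tau=(1-\tau)c^\sharp+\tau m$ has mean $m$, and $\av{\varphi(c_\tau)}\le\av{\varphi(c)}$ by convexity. Its harmonic mean moves continuously from $\av{1/c}^{-1}\le\mu_1$ to $m$. So $\mathcal K$ contains $\diag(\lambda,m)$ and $\diag(m,\lambda)$ for all $\lambda\in[\mu_1,m]$.

The segment from $\diag(\mu_1,\mu_2)$ to $\diag(\mu_1,m)$ contains $\diag(\mu_1,\lambda_2)$. The segment from the latter to $\diag(m,\lambda_2)$ contains $\diag(\lambda_1,\lambda_2)$.
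\end{proof}

\begin{lemma}\label{lem:cell}
Let $c_n\hto(m,B)$ and let $Q\subset\Omega$ be a square. Let $B_{Q,n}$ be the homogenized matrix of the periodic extension of $c_n|_Q$. Then every limit point $B_Q$ of $(B_{Q,n})_n$ satisfies $B_Q\le\av B_Q$.
\end{lemma}

\begin{proof}
Let $w_n\in H_0^1(Q)$ solve $\Div(c_n(\xi+\nabla w_n))=\Div(B\xi)$. By (H2), $w_n\wto0$ and $c_n(\xi+\nabla w_n)\wto B\xi$. Since $w_n$ is a competitor in (H3),
\[
B_{Q,n}\xi\cdot\xi\le\av{c_n|\xi+\nabla w_n|^2}_Q=\av{c_n(\xi+\nabla w_n)\cdot\xi+B\xi\cdot\nabla w_n}_Q\to\av B_Q\,\xi\cdot\xi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Take $c_n\in U$ with $c_n\hto(m,B)$ and $\int f(x,c_n)\to\Phi(m,B)$. Consider the dyadic squares $Q\subset D$ of side $\delta$, with centers $x_Q$, and use $\varphi=f(x_Q,\cdot)$ on $Q$. Along a subsequence, $\av{\varphi(c_n)}_Q\to e_Q$ and $B_{Q,n}\to B_Q$ for each $Q$. By Lemma~\ref{lem:cell},
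\[
B_Q\le\av A_Q\le\av m_Q .
\]
By the min-max principle, the $i$-th eigenvalue of $\av A_Q$ is thus a limit of numbers lying between the $i$-th eigenvalue of $B_{Q,n}$ and $\av{c_n}_Q$. Lemma~\ref{lem:per} and a passage to the limit show that $(\av m_Q,\av A_Q,e_Q)$ is attainable.

Let $(m_\delta,A_\delta)$ equal $(\av m_Q,\av A_Q)$ on each $Q$, and $(1,1)$ elsewhere. By gluing, this pair is in $U^*$. Since $f$ is uniformly continuous and $|D\setminus\bigcup Q|\to0$, we have $\Phi(m_\delta,A_\delta)\le\Phi(m,B)+o(1)$ as $\delta\to0$. Outside $D$, $B=m=1$ and so $A=1$. Therefore $(m_\delta,A_\delta)\to(m,A)$ a.e., and we conclude by (H1) and lower semicontinuity.
\end{proof}

\subsection{The case of a Tikhonov term}
Set $\underline m=c_-c_+/(c_-+c_+-m)$ for $m\in I$. Since $1/c\le(c_-+c_+-c)/(c_-c_+)$ on $I$, a function with values in $I$ and mean $m$ has harmonic mean at least $\underline m$, with equality if it takes only the values $c_\pm$. For $\underline m\le A\le m$ put
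\[
v(m,A)=c_-(m-c_-)\tr\big[(m-A)(A-c_-)^{-1}\big],
\]
with $v=0$ if $m=c_-$. As $\underline m-c_-\ge c_-(m-c_-)/c_+$, the trace is bounded and $v$ is continuous. It is strictly decreasing in $A$: if $B\le A$ then $v(m,A)\le v(m,B)$, with equality only if $A=B$. The following formula is a variant of the Hashin--Shtrikman lower bound, and we prove it by their variational method (see \cite[Chapter 2]{Allaire}).

\begin{proposition}\label{prop:quad}
The set $U^*$ consists of the measurable pairs equal to $(1,1)$ outside $D$ such that, a.e.,
\begin{equation}\label{eq:Ustar}
m\in I,\qquad\underline m\le A\le m,\qquad v(m,A)\le(m-c_-)(c_+-m).
\end{equation}
If $f=\gamma(c-1)^2$ with $\gamma\ge0$, then $\Phi(m,A)=\gamma\int_\Omega\big((m-1)^2+v(m,A)\big)$.
\end{proposition}

\begin{proof}
Let first $c$ be periodic with mean $m$, and $d=m-c_->0$. Put $V=\sum_{l\ne0}|\hat c(l)|^2\,l\otimes l/|l|^2$, whose trace is $\av{c^2}-m^2$. For periodic $w$ and $\xi,\eta\in\R^2$,
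\[
c|\xi+\nabla w|^2\ge c_-|\xi+\nabla w|^2+(c-c_-)\big(2\eta\cdot(\xi+\nabla w)-|\eta|^2\big).
\]
Averaging, and minimizing over each Fourier coefficient of $w$, gives
\[
(c^{\rm hom}-c_-)\xi\cdot\xi\ge2d\,\eta\cdot\xi-(d+V/c_-)\eta\cdot\eta .
\]
Optimizing in $\eta$ and inverting, we get $d^2(c^{\rm hom}-c_-)^{-1}\le d+V/c_-$. The trace of this inequality reads $v(m,c^{\rm hom})\le\av{c^2}-m^2$, which also holds if $d=0$.

Now let $c_n\hto(m,A)$ and $c_n^2\wto e$. Apply the above to $c_n|_Q$ for a square $Q$. Lemma~\ref{lem:cell} and the properties of $v$ give
\[
\underline{\av m_Q}\le\av A_Q\le\av m_Q,\qquad v(\av m_Q,\av A_Q)\le\av e_Q-\av m_Q^2 .
\]
Shrinking $Q$ to a Lebesgue point yields $\underline m\le A$ and $v(m,A)\le e-m^2\le(m-c_-)(c_+-m)$. This proves \eqref{eq:Ustar} and the lower bound for $\Phi$.

Conversely, let a constant pair satisfy \eqref{eq:Ustar}. If $A=m$, take $c_n=m$. Otherwise let $P=(m-A)(A-c_-)^{-1}$, and apply (H4) with
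\[
c'=m+c_-\tr P\le c_+,\qquad\theta=\frac{m-c_-}{c'-c_-},\qquad S=\frac P{\tr P}.
\]
We obtain $c_n\hto(m,A)$ with $c_n^2\wto m^2+(m-c_-)(c'-m)=m^2+v(m,A)$. A general pair is an a.e. limit of pairs satisfying \eqref{eq:Ustar} that are constant on finitely many squares of $D$ and equal to $(1,1)$ elsewhere. Gluing and lower semicontinuity finish the proof.
\end{proof}

\section{Uniform bounds for discrete and continuous waves}\label{sec:bounds}
Let $(\mathcal T_h)$ be a shape-regular family of conforming triangulations of $\Omega$, in which $\overline D$ is a union of triangles. Let $\V_h$ be the space of continuous piecewise polynomials of a fixed degree $r\ge1$, and $\mathcal I_h$ the nodal interpolant. If $h\le\delta\le1$ and $|\nabla^i\zeta|\le\delta^{-i}$ for $0\le i\le r+1$, the Leibniz rule and inverse inequalities give the superapproximation estimate of Nitsche and Schatz \cite{NS},
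\begin{equation}\label{eq:super}
\norme{\zeta w-\mathcal I_h(\zeta w)}_{H^1(T)}\le C\frac h\delta\big(\norme{\nabla w}_{L^2(T)}+\delta^{-1}\norme w_{L^2(T)}\big),\quad w\in\V_h,\ T\in\mathcal T_h .
\end{equation}

\subsection{Limits of discrete waves}
Let $h_n\to0$ and let $\omega\subset\Omega$ be open. We call a sequence of vector fields $\sigma_n$ \emph{balanced} in $\omega$ if $\int\sigma_n\cdot\nabla\phi_n\to0$ for all real $\phi_n\in\V_{h_n}$ that are supported in a fixed compact subset of $\omega$ and tend weakly to $0$ in $H^1$. We need a discrete div-curl lemma, of the kind that underlies \cite{EG,DH}.

\begin{lemma}\label{lem:divcurl}
Let $\sigma_n\wto\sigma$ in $L^2$ be balanced in $\omega$, and let $w_n\in\V_{h_n}$ with $w_n\wto w$ in $H^1$. Then $\sigma_n\cdot\nabla w_n\to\sigma\cdot\nabla w$ in $\mathcal D'(\omega)$, and weakly in $L^2(\omega)$ if $\sigma_n$ is bounded in $L^\infty$.
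\end{lemma}

\begin{proof}
We may take $w_n$ real. Subtracting elements of $\V_{h_n}$ that converge strongly to $w$, we may assume $w=0$. For real $\zeta\in C_c^\infty(\omega)$, \eqref{eq:super} gives
\[
\int\zeta\sigma_n\cdot\nabla w_n=\int\sigma_n\cdot\nabla\mathcal I_{h_n}(\zeta w_n)-\int w_n\sigma_n\cdot\nabla\zeta+o(1)\to0 .
\]
If $\sigma_n$ is bounded in $L^\infty$, the products are bounded in $L^2$.
\end{proof}

The next lemma recovers a tensor from an energy inequality. It is in the spirit of Tartar's description of the fluxes compatible with the harmonic and arithmetic bounds \cite{Tartar}.

\begin{lemma}\label{lem:matrix}
Let $E,\Sigma,W,B$ be real $2\times2$ matrices, with $W,B$ symmetric, and let $m$ be a scalar with $0\le B\le m\le c_+$. Assume that
\begin{equation}\label{eq:LMI}
W\eta\cdot\eta-2\Sigma\eta\cdot\xi+m|\xi|^2\ge B(E\eta-\xi)\cdot(E\eta-\xi)\qquad\forall\,\xi,\eta\in\R^2 .
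\end{equation}
Then there is a symmetric matrix $A$, a Borel function of the data, with
\[
B\le A\le m,\qquad|\Sigma-AE|^2\le4c_+|W-\Sigma^\top E| .
\]
\end{lemma}

\begin{proof}
Set $\epsilon=|W-\Sigma^\top E|$, $R=\Sigma-BE$ and $S=W-E^\top BE+\epsilon$. Then \eqref{eq:LMI} reads
\[
S\eta\cdot\eta-2R\eta\cdot\xi+(m-B)\xi\cdot\xi\ge\epsilon|\eta|^2 .
\]
Hence $S\ge\epsilon$ and $\ker S\subset\ker R$. Let $S^\dagger$ be the pseudo-inverse of $S$ and $A=B+RS^\dagger R^\top\ge B$. The choice $\eta=S^\dagger R^\top\xi$ gives $A\le m$. Moreover,
\[
\Sigma-AE=RS^\dagger(S-R^\top E),\qquad|S-R^\top E|=|W-\Sigma^\top E+\epsilon|\le2\epsilon .
\]
This settles the case $\epsilon=0$. If $\epsilon>0$, use $|RS^{-1}|^2\le|RS^{-1}R^\top|/\epsilon\le c_+/\epsilon$.
\end{proof}

Given a depth $c$ and a complex function $u$, we call $E=(\nabla\Re u,\nabla\Im u)$ the \emph{gradient matrix} and $\Sigma=cE$ the \emph{flux matrix}. The gradients are the columns of $E$.

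\begin{proposition}\label{prop:limit}
Let $c_n\in L^\infty(\Omega;I)$ with $c_n\hto(m,B)$, and $u_n\in\V_{h_n}$ with $u_n\wto u$ in $H^1$. Let $F$ be a bounded antilinear form on $H^1$, and assume that the norm of $a(c_n;u_n,\cdot)-F$ on $\V_{h_n}$ tends to zero. Then there is $A\in\M(\Omega)$ with $B\le A\le m$ such that $a(A;u,\cdot)=F$ and, along a subsequence, $c_n\nabla u_n\wto A\nabla u$.
\end{proposition}

\begin{proof}
Along a subsequence, the gradient and flux matrices $E_n,\Sigma_n$ converge weakly to some $E,\Sigma$. By the equation, the columns of $\Sigma_n$ are balanced in $\Omega$. So $\Sigma_n^\top E_n\to W:=\Sigma^\top E$ in $\mathcal D'(\Omega)$, and $W$ is symmetric. Thus $c_n|E_n\eta-\xi|^2$ converges in $\mathcal D'(\Omega)$ to the left side of \eqref{eq:LMI}. Since $E_n\eta-\xi$ is a gradient, (H2) shows that \eqref{eq:LMI} holds a.e., first for rational and then for all $\xi,\eta$. Lemma~\ref{lem:matrix} gives a measurable $A$ with $B\le A\le m$ and $\Sigma=AE$. We pass to the limit in the equation with strongly convergent test functions.
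\end{proof}

\subsection{Uniform discrete stability}
The discrete state $\psi_h(c)\in\V_h$ is defined by $a(c;\psi_h(c),\phi)=b(\phi)$ for all $\phi\in\V_h$. In the next theorem the mesh need not resolve $c$ in any sense.

\begin{theorem}\label{thm:stab}
There are $h_0>0$ and $C$ such that, for all $h\le h_0$ and $c\in L^\infty(\Omega;I)$,
\[
\norme u_{H^1}\le C\sup_{\phi\in\V_h,\ \norme\phi_{H^1}=1}|a(c;u,\phi)|\qquad\forall u\in\V_h .
\]
In particular $\psi_h(c)$ is well defined, is uniformly bounded in $H^1$, and satisfies
\begin{equation}\label{eq:cea}
\norme{\psi(c)-\psi_h(c)}_{H^1}\le C\inf_{\phi\in\V_h}\norme{\psi(c)-\phi}_{H^1}.
\end{equation}
\end{theorem}

\begin{proof}
Otherwise there are sequences as in Proposition~\ref{prop:limit} with $F=0$ and $\norme{u_n}_{H^1}=1$. Then $u=0$ by Lemma~\ref{lem:cont}, which contradicts \eqref{eq:garding}. Estimate \eqref{eq:cea} follows by Galerkin orthogonality.
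\end{proof}

\subsection{Higher integrability}
Estimates similar to the following ones are used in \cite{FR} for the conductivity equation. We need the dependence on the product $h|Dc|$.

\begin{lemma}\label{lem:reg}
There is $p\in(2,4]$ such that the following holds for all $c,c'\in L^\infty(\Omega;I)$, with $s=\frac12-\frac1p$. If $a(c;u,\phi)=\int_\Omega F\bar\phi+\int_{\partial\Omega}G\bar\phi$ for all $\phi$, then $\norme u_{W^{1,p}}\le C(\norme F_{L^2(\Omega)}+\norme G_{L^2(\partial\Omega)})$. Moreover,
\begin{align}
\norme{\psi(c)-\psi(c')}_{H^1}&\le C\norme{c-c'}_{L^1}^s,\label{eq:holder}\\
\inf_{\phi\in\V_h}\norme{\psi(c)-\phi}_{H^1}&\le C\big(h(1+|Dc|)\big)^{s/2}.\label{eq:approx}
\end{align}
\end{lemma}

\begin{proof}
By Gr\"oger's theorem \cite{Groger}, for $p>2$ close enough to $2$ the operator $-\Div(c\nabla\cdot)+1$ is an isomorphism from $W^{1,p}(\Omega)$ onto the dual of $W^{1,p'}(\Omega)$, uniformly in $c\in L^\infty(\Omega;I)$. For $p\le4$ this dual contains $L^2(\Omega)$ and $L^2(\partial\Omega)$. The first claim follows with Lemma~\ref{lem:cont}. The same lemma bounds the left side of \eqref{eq:holder} by $C\norme{(c-c')\nabla\psi(c')}_{L^2}$, and H\"older's inequality applies.

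For \eqref{eq:approx}, let $\kappa=1+|Dc|$. We may assume $h\kappa\le1$, so that $\varepsilon=(h/\kappa)^{1/2}\in[h,1]$. Extend $c$ by $1$ and let $c'$ be its mollification at scale $\varepsilon$. Then $\norme{c-c'}_{L^1}\le C\varepsilon\kappa$ and $|\nabla c'|\le C/\varepsilon$. The equation gives $\norme{\Delta\psi(c')}_{L^2}\le C/\varepsilon$. Hence the $H^2$ norm of $\psi(c')$ on $\{\dist(\cdot,\partial\Omega)>\varepsilon\}$ is at most $C/\varepsilon$. Its $H^1$ norm on a boundary layer of width $C\varepsilon$ is at most $C\varepsilon^s$. The Scott--Zhang interpolant of $\psi(c')$, which is locally $H^1$-stable, therefore approximates $\psi(c)$ within $C((\varepsilon\kappa)^s+h/\varepsilon+\varepsilon^s)\le C(h\kappa)^{s/2}$.
\end{proof}

By \eqref{eq:cea}, \eqref{eq:holder} and density,
\begin{equation}\label{eq:strong}
c_h\to c\text{ in }L^1\quad\Longrightarrow\quad\psi_h(c_h)\to\psi(c)\text{ in }H^1 .
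\end{equation}

\section{The discrete problem and its convergence}\label{sec:disc}
Let $U_h$ be the set of $c\in U$ that are constant on each triangle, and let $\Pi_h:U\to U_h$ take averages over triangles. Let $\beta_h\in[0,\infty)$ and $\kappa_h\in(0,\infty]$ be any parameters with $\beta_h\to0$ and $\kappa_h\to\infty$. For $h\le h_0$, set
\begin{equation}\label{eq:Ph}
j_h=\min\big\{J(c,\psi_h(c))+\beta_h|Dc|\ \big|\ c\in U_h,\ |Dc|\le\kappa_h\big\}.
\end{equation}
Under (A1), this is the minimum of a continuous function on a nonempty compact set. The \emph{unregularized scheme} is the case $\beta_h=0$, $\kappa_h=\infty$. We denote by $c_h^*$ any admissible depth whose discrete cost is $j_h+o(1)$, for instance a minimizer, and put $\psi_h^*=\psi_h(c_h^*)$.

\begin{rem}
The computations in \cite{CRS} discretize the scattered wave, that is, they look for the state in $\psi_{\rm inc}+\V_h$. By Theorem~\ref{thm:stab}, this changes $\psi_h(c)$ by at most $C\norme{\psi_{\rm inc}-\mathcal I_h\psi_{\rm inc}}_{H^1}\le Ch$ in $H^1$, uniformly in $c$. The theorems of this section therefore apply to that variant too.
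\end{rem}

\begin{lemma}\label{lem:limsup}
Under (A1), $\limsup j_h\le j$.
\end{lemma}

\begin{proof}
Let $c\in U$ with $c-1\in C_c^\infty(D)$. Then $\Pi_hc\to c$ in $L^1$, and $|D\Pi_hc|\le C\norme{\nabla c}_{L^\infty}$ by shape regularity. By \eqref{eq:strong}, $\limsup j_h\le J(c,\psi(c))$. Such $c$ are dense in $U$ for the $L^1$ norm, and we conclude by \eqref{eq:holder}.
\end{proof}

\subsection{Convergence of the discrete optima: costs convex in the depth}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume (A2). The following holds for any $\beta_h\to0$ and $\kappa_h\to\infty$, and in particular for the unregularized scheme.
\begin{itemize}
\item[(i)] $j_h\to j$.
\item[(ii)] Every sequence $h\to0$ has a subsequence along which
\[
c_h^*\wto m\text{ weakly}^*,\qquad\psi_h^*\wto\psi(A)\text{ in }H^1,\qquad c_h^*\nabla\psi_h^*\wto A\nabla\psi(A)\text{ in }L^2,
\]
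where $(m,A)$ minimizes $J^*$ over $U^*$. If this subsequence of $c_h^*$ converges in $L^1$, then $A=m$ and $m$ solves \eqref{eq:P}.
\item[(iii)] If $f=\gamma(c-1)^2$ with $\gamma>0$, then
\[
\norme{\psi_h^*-\psi(c_h^*)}_{H^1}\to0\qquad\text{and}\qquad J(c_h^*,\psi(c_h^*))\to j .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Take any sequence $h\to0$. By (H1), Theorem~\ref{thm:stab} and Proposition~\ref{prop:limit}, it has a subsequence along which $c_h^*\hto(m,B)\in U^*$ and the convergences in (ii) hold, with $B\le A\le m$. By Theorem~\ref{thm:mono}, $(m,A)\in U^*$. Lemma~\ref{lem:limsup}, the definition of $\Phi$, Theorem~\ref{thm:mono} and \eqref{eq:relax} give
\[
j\ge\limsup j_h\ge\liminf j_h\ge J_0(m,\psi(A))+\Phi(m,B)\ge J^*(m,A)\ge j .
\]
All these are thus equalities, which proves (i) and the optimality of $(m,A)$. If $c_h^*\to m$ in $L^1$, then $B=m$ and so $A=m$. In that case $J(m,\psi(m))\le j$ by \eqref{eq:strong}.

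The equalities also give $\Phi(m,A)=\Phi(m,B)$. In case (iii), Proposition~\ref{prop:quad} and the strict monotonicity of $v$ force $A=B$ a.e. By Lemma~\ref{lem:cont}, $e_h=\psi(c_h^*)-\psi_h^*$ then tends weakly to $0$ in $H^1$. We have
\[
a(c_h^*;e_h,\psi_h^*)=0,\qquad a(c_h^*;\psi(c_h^*),e_h)=b(e_h)\to0 .
\]
In both expressions the terms without gradients tend to zero by compactness. Subtracting the first from the conjugate of the second gives $\int c_h^*|\nabla e_h|^2\to0$. Since the initial sequence was arbitrary, $e_h\to0$ in $H^1$ as $h\to0$. Finally, (A1) gives $j\le J(c_h^*,\psi(c_h^*))\le j_h+o(1)$.
\end{proof}

\subsection{Rate of convergence: costs depending on the wave only}
Without a Tikhonov term, we do not assert that $c_h^*$ itself performs well in the continuous model. It can however be converted into a depth that does.

\begin{proposition}\label{prop:coarse}
Let $h$ be small, $c\in U$, and $u=\psi(c)$ or $u=\psi_h(c)$. There is $\tilde c\in U$ with
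\[
|D\tilde c|\le Ch^{-1/2},\qquad\norme{\psi(\tilde c)-u}_{L^2}\le C|\log h|^{-1/4}.
\]
\end{proposition}

\begin{proof}
Put $N=|\log h|$ and $\sigma=c\nabla u$, and let $E,\Sigma$ be the gradient and flux matrices. Extend $u$ boundedly to $H^1(\R^2)$, and $\sigma$ by zero. Fix a radial mollifier $\rho\ge0$ supported in the unit disc. A superscript $\delta$ denotes convolution with $\rho_\delta=\delta^{-2}\rho(\cdot/\delta)$.

\emph{Step 1: choice of a scale.} Let $B_x$ be the disc of center $x$ and radius $2\delta$, and
\[
w_x(y)=u(y)-u^\delta(x)-\nabla u^\delta(x)\cdot(y-x).
\]
For $|y|\le2\delta$ we have $|\mathrm e^{\ii y\cdot\xi}-\hat\rho(\delta\xi)(1+\ii y\cdot\xi)|\le C\min(|\delta\xi|^2,1)$. Plancherel's theorem gives the Dorronsoro-type estimate
\[
\delta^{-4}\int_{\R^2}\norme{w_x}_{L^2(B_x)}^2dx\le C\int_{\R^2}\min(|\delta\xi|^2,|\delta\xi|^{-2})\,|\xi|^2|\hat u|^2d\xi .
\]
The sum of the right side over all dyadic $\delta$ is bounded. We can thus fix $\delta\in[h^{1/8},h^{1/16}]$ for which the left side is at most $C/N$.

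Let $W=(\Sigma^\top E)^\delta$ and $K=W-(\Sigma^\delta)^\top E^\delta$ on $\Omega'=\{x\in\Omega\ |\ \dist(x,\partial\Omega)>2\delta\}$. Use indices $1,2$ for real and imaginary parts, and put $\zeta=\rho_\delta(x-\cdot)$. Then $K_{il}(x)=\int\zeta\sigma_i\cdot\nabla w_{x,l}$. We test the equation with $\phi=\zeta w_{x,l}$ in the continuous case. In the discrete case $w_x\in\V_h$, and we take $\phi=\mathcal I_h(\zeta w_{x,l})$. This gives
\[
K_{il}(x)=k^2\int u_i\phi+\int\sigma_i\cdot\nabla(\zeta w_{x,l}-\phi)-\int w_{x,l}\,\sigma_i\cdot\nabla\zeta .
\]
By \eqref{eq:super},
\[
|K(x)|\le C\delta^{-3}\norme u_{H^1(B_x)}\big(\norme{w_x}_{L^2(B_x)}+h\norme{\nabla w_x}_{L^2(B_x)}\big).
\]
The integrals in $x$ of $\norme u_{H^1(B_x)}^2$ and of $\norme{\nabla w_x}_{L^2(B_x)}^2$ are at most $C\delta^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:K}
\int_{\Omega'}|K|\le C(N^{-1/2}+h/\delta)\le CN^{-1/2}.
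\end{equation}

\emph{Step 2: construction of $\tilde c$.} Let $\Gamma$ be the set of points of $\Omega$ within distance $4\delta$ of $\partial\Omega\cup\partial D$, so that $|\Gamma|\le C\delta$. Put $\ell=h^{1/4}$ and $\varepsilon=h^{1/2}$. Consider the closed squares $Q$ of a grid of side $\ell$ that meet $D\setminus\Gamma$. They lie in $D\cap\Omega'$. Let $x_Q$ minimize $|K|$ on $Q$, and $m=c^\delta(x_Q)$. At $x_Q$, the Cauchy--Schwarz inequality gives
\[
(c|E\eta-\xi|^2)^\delta\ge\frac{|E^\delta\eta-\xi|^2}{(1/c)^\delta}\ge\underline m\,|E^\delta\eta-\xi|^2 .
\]
This is \eqref{eq:LMI} for $E^\delta,\Sigma^\delta,W$ and $B=\underline m$. Write $\xi_Q=\nabla u^\delta(x_Q)$. Lemma~\ref{lem:matrix} and \eqref{eq:K} provide matrices $\underline m\le A_Q\le m$ with
\begin{equation}\label{eq:AQ}
\sum_Q|Q|\,|\sigma^\delta(x_Q)-A_Q\xi_Q|^2\le CN^{-1/2}.
\end{equation}
Bounding the convolutions by local $L^2$ norms, we also get
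\begin{equation}\label{eq:osc}
\sum_Q|Q|\,|\xi_Q|^2\le C,\qquad\sum_Q|Q|\sup_Q\big(|\nabla^2u^\delta|^2+|\nabla\sigma^\delta|^2\big)\le C\delta^{-2}.
\end{equation}

In rotated coordinates, $A_Q=\diag(\lambda_1,\lambda_2)$ with $\underline{\lambda_2}\le\underline m\le\lambda_1\le\lambda_2$. There is an $\varepsilon$-periodic function $c_Q(x_1)$ with values in $I$, at most two jumps per period, mean $\lambda_2$ and harmonic mean $\lambda_1$. Indeed, start from the values $c_\pm$ with mean $\lambda_2$, and contract them towards $\lambda_2$. Let $\tilde c=c_Q$ on each $Q$ and $\tilde c=1$ elsewhere. Then $\tilde c\in U$ and $|D\tilde c|\le C/\varepsilon$. With $\nabla^\perp=(-\partial_2,\partial_1)$, the functions
\[
\chi_Q=\xi_{Q,1}\int_0^{x_1}(\lambda_1/c_Q-1),\qquad\pi_Q=\xi_{Q,2}\int_0^{x_1}(c_Q-\lambda_2)
\]
satisfy $c_Q(\xi_Q+\nabla\chi_Q)=A_Q\xi_Q+\nabla^\perp\pi_Q$. They are bounded by $C\varepsilon|\xi_Q|$, and their gradients by $C|\xi_Q|$. Cut them off in a layer of width $\varepsilon$ along $\partial Q$, and sum over $Q$, to obtain $\chi,\pi\in H_0^1(\Omega)$. Set $w=u^\delta+\chi$ and define $\varrho$ by
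\[
\tilde c\nabla w=\sigma^\delta+\nabla^\perp\pi+\varrho .
\]
Then $\varrho=0$ in $\Omega\setminus(D\cup\Gamma)$. By \eqref{eq:AQ} and \eqref{eq:osc}, $\norme\varrho_{L^2(\Omega)}\le C$ and
\[
\norme\varrho_{L^2(\Omega\setminus\Gamma)}\le C\big(N^{-1/4}+\ell/\delta+(\varepsilon/\ell)^{1/2}\big)\le CN^{-1/4}.
\]

\emph{Step 3: duality.} Let $\norme F_{L^2}=1$, and let $z$ solve $a(\tilde c;\phi,z)=\int_\Omega\phi F$ for all $\phi$. Since $a(\tilde c;\phi,z)=a(\tilde c;\bar z,\bar\phi)$, Lemma~\ref{lem:reg} bounds $z$ in $W^{1,p}(\Omega)$. Extend $z$ boundedly to $W^{1,p}(\R^2)$, with support in a fixed disc. We have
\[
\int_\Omega(w-\psi(\tilde c))F=a(\tilde c;w,z)-b(z).
\]
Now $\int\nabla^\perp\pi\cdot\nabla\bar z=0$, and the $L^2$ norm of $\nabla z$ on a set of area $C\delta$ is $O(\delta^s)$. Hence
\begin{align*}
\int_\Omega\tilde c\nabla w\cdot\nabla\bar z&=\int_{\R^2}\sigma^\delta\cdot\nabla\bar z+O(N^{-1/4}+\delta^s)\\
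&=\int_\Omega c\nabla u\cdot\nabla\bar z^\delta+O(N^{-1/4}).
\end{align*}
The functions $w-u$ and $z-z^\delta$ are $O(\delta)$ in $L^2(\Omega)$ and bounded in $H^1(\Omega)$, so they are $O(\delta^{1/2})$ in $L^2(\partial\Omega)$. Therefore
\[
a(\tilde c;w,z)-b(z)=a(c;u,z^\delta)-b(z^\delta)+O(N^{-1/4}).
\]
The difference on the right vanishes if $u=\psi(c)$. If $u=\psi_h(c)$, it is bounded by $C\norme{z^\delta-\mathcal I_hz^\delta}_{H^1}\le Ch/\delta$. Thus $\norme{w-\psi(\tilde c)}_{L^2}\le CN^{-1/4}$, and the result follows.
\end{proof}

\begin{theorem}\label{thm:rate}
For small $h$, the Hausdorff distance in $L^2(\Omega)$ between $\psi(U)$ and $\psi_h(U_h)$ is at most $C|\log h|^{-1/4}$. Assume that $J$ depends only on $\psi$ and is Lipschitz for the $L^2$ norm on bounded subsets of $H^1$. Then the unregularized scheme satisfies
\[
|j_h-j|\le C_J|\log h|^{-1/4}.
\]
Moreover, the depth $\tilde c$ built from a discrete minimizer in Proposition~\ref{prop:coarse} satisfies $J(\psi(\tilde c))\le j+C_J|\log h|^{-1/4}$.
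\end{theorem}

\begin{proof}
Proposition~\ref{prop:coarse} with $u=\psi_h(c)$ shows that each point of $\psi_h(U_h)$ is close to $\psi(U)$. Conversely, apply it to $u=\psi(c)$ and let $c_h=\Pi_h\tilde c$. Poincar\'e's inequality on each triangle gives $\norme{c_h-\tilde c}_{L^1}\le Ch|D\tilde c|\le Ch^{1/2}$. By \eqref{eq:cea}, \eqref{eq:holder} and \eqref{eq:approx}, $\norme{\psi_h(c_h)-\psi(\tilde c)}_{H^1}\le Ch^{s/4}$. This proves the first claim, and the others follow.
\end{proof}

\subsection{Convergence of the discrete optima: general costs}
Set $\vartheta_h=\min(h\kappa_h,h/\beta_h)$, with $h/0=\infty$.

\begin{theorem}\label{thm:general}
Assume (A1) and $\vartheta_h\to0$. Then $j_h\to j$, $J(c_h^*,\psi(c_h^*))\to j$, and
\[
\norme{\psi_h^*-\psi(c_h^*)}_{H^1}\le C_J(h+\vartheta_h)^{s/2}.
\]
\end{theorem}

\begin{proof}
Comparison with $c=1$ gives $\beta_h|Dc_h^*|\le C_J$, so $h|Dc_h^*|\le C_J\vartheta_h$. The estimate follows from \eqref{eq:cea} and \eqref{eq:approx}. By (A1), $j\le J(c_h^*,\psi(c_h^*))\le j_h+o(1)$, and Lemma~\ref{lem:limsup} concludes.
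\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Example 1: an inverse problem with unbounded total variation}
We first show that Theorem~\ref{thm:main} cannot be obtained from a bound on $|Dc_h^*|$. The construction uses the classical invariance of the equation under changes of variables.

\begin{proposition}
Let $c_-<1<c_+$, and let $g$ correspond to $\psi_{\rm inc}=\mathrm e^{\ii kx_2}$. There is a smooth $\psi_d$ such that, for $J=\norme{\psi-\psi_d}_{L^2(\Omega)}^2$, Problem \eqref{eq:P} has no solution, $j_h\to j=0$, and $|Dc_h^*|\to\infty$.
\end{proposition}

\begin{proof}
We may assume $0\in D$. Take $\zeta\in C_c^\infty(D)$ equal to $1$ near $0$, and let $\Xi$ be the flow of $\nabla^\perp(\zeta x_1^3/3)$ at a small time $\varepsilon>0$. This map preserves area, and near $0$ its second component is $\theta=x_2+\varepsilon x_1^2$. Let $A=(D\Xi^\top D\Xi)^{-1}$ and let $m$ be its largest eigenvalue. A change of variables shows that $\psi_d:=\psi_{\rm inc}\circ\Xi$ equals $\psi(A)$. For small $\varepsilon$ the pair $(m,A)$ satisfies \eqref{eq:Ustar}, so $j=0$.

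Suppose $\psi(c)=\psi_d$ for some $c\in U$. Test the equation with $\phi\,\mathrm e^{\ii k\theta}$, where $\phi$ is real and supported near $0$. The real and imaginary parts give $c|\nabla\theta|^2=1$ and $\Div(c\nabla\theta)=0$ near $0$. But $\Div(\nabla\theta/|\nabla\theta|^2)=2\varepsilon$ at $0$. So \eqref{eq:P} has no solution. By Theorem~\ref{thm:main}, no subsequence of $c_h^*$ converges in $L^1$, hence none is bounded in $BV$.
\end{proof}

\subsection{Example 2: costs that are not convex in the depth}
From now on $\Omega=D=(0,1)^2$ and $r=1$. The mesh consists of squares of side $h$, each cut along the direction $(1,1)$. For $\phi\in\V_h$, the derivative $\partial_i\phi$ has the same value on the two triangles adjacent to an edge parallel to the $i$-th axis.

We use one property of exact solutions. If the flux matrices $\Sigma_n$ of $\psi(c_n)$ converge weakly to $\Sigma$, both columns have divergence bounded in $L^2$. The div-curl lemma \cite{Tartar} then gives
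\begin{equation}\label{eq:det}
\det\Sigma_n\to\det\Sigma\quad\text{in }\mathcal D'(\Omega).
\end{equation}
The next result shows that the convexity in Theorem~\ref{thm:main} and the condition $\vartheta_h\to0$ in Theorem~\ref{thm:general} are both necessary.

\begin{proposition}
Let $f\in C(I)$ be any nonconvex function, and assume $\limsup\vartheta_h>0$. There are $g$, a weakly continuous $J_0$ and $M>0$ such that $\liminf j_h<j$ for $J=J_0+M\int_\Omega f(c)$. If $\beta_h=0$, one can take $M=1$.
\end{proposition}

\begin{proof}
As $f$ is not midpoint convex, there are $m\pm t\in I$ with
\[
\Delta:=f(m)-\tfrac12\big(f(m-t)+f(m+t)\big)>0 .
\]
Let $\psi_d=\sin(kx_1/\sqrt m)+\ii\sin(kx_2/\sqrt m)$, choose $g$ so that $\psi(m)=\psi_d$, and put $d(c,\psi)=\norme{\psi-\psi_d}_{L^2}^2+\norme{c-m}_{H^{-1}}^2$.

Suppose $d(c_n,\psi_n)\to0$, where $\psi_n=\psi(c_n)$. Then $c_n\wto m$ and $\psi_n\wto\psi_d$. Testing the equation with $\psi_n-\psi_d$ and with $\psi_d$ gives
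\[
\int c_n\nabla\psi_n\cdot\nabla(\overline{\psi_n-\psi_d})\to0,\qquad\int c_n\nabla(\psi_n-\psi_d)\cdot\nabla\bar\psi_d\to0 .
\]
So $\psi_n\to\psi_d$ in $H^1$. The gradient matrix $E$ of $\psi_d$ is invertible a.e., and \eqref{eq:det} gives $c_n^2\det E\wto m^2\det E$. Hence $c_n\to m$ in $L^2$. It follows that
\begin{equation}\label{eq:pen}
\inf_{c\in U}\Big(\lambda d(c,\psi(c))+\int_\Omega f(c)\Big)\to f(m)\qquad\text{as }\lambda\to\infty .
\end{equation}

Let $\omega\subset\Omega$ be an open square. In each mesh square contained in $\overline\omega$, let $c_h=m+t$ on the lower triangle and $c_h=m-t$ on the upper one. Let $c_h=m$ elsewhere. Then $c_h\wto m$ and $|Dc_h|\le C_0|\omega|/h$, with $C_0$ independent of $\omega$. Pairing triangles along edges shows that $(c_h-m)\nabla x_i$ is balanced in $\omega$ for $i=1,2$. By Lemma~\ref{lem:divcurl}, $a(c_h;\mathcal I_h\psi_d,\phi_h)-b(\phi_h)\to0$ for every bounded sequence $\phi_h\in\V_h$. Theorem~\ref{thm:stab} then gives $\psi_h(c_h)\to\psi_d$.

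Take a sequence $h\to0$ and $\vartheta\in(0,\infty)$ with $\vartheta_h\ge\vartheta$. Choose $\omega$ with $C_0|\omega|\le\vartheta$, so that $c_h$ is admissible. For $J=M(\lambda d+\int f(c))$ we obtain
\[
\liminf j_h\le M(f(m)-\Delta|\omega|)+C_0|\omega|/\vartheta,
\]
and the last term is absent if $\beta_h=0$. Choose $M$ so that this term is at most $M\Delta|\omega|/3$. Then use \eqref{eq:pen} to choose $\lambda$ with $j\ge M(f(m)-\Delta|\omega|/3)$.
\end{proof}

\subsection{Example 3: a convex cost involving the gradient}
The cost in \cite{CRS} is assumed to be bounded below, weakly lower semicontinuous and strongly continuous. These properties are not enough without regularization, so the weak continuity of $J_0$ in (A2) cannot be replaced by them.

\begin{proposition}
There are $g$ and a nonnegative convex quadratic cost $J$ satisfying (A1) such that $j>0$, while $j_h\to0$ for the unregularized scheme.
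\end{proposition}

\begin{proof}
The level of the node $(i_1h,i_2h)$ is $l=i_1+i_2$, and the level of a square is that of its lower left corner. Let $c_h=c_-$ on the squares whose level is a multiple of $3$, and $c_h=c_+$ on the others. Then $c_h\wto m=(c_-+2c_+)/3$. Put $\bar c=(c_-+c_+)/2$. Consider an interior horizontal or vertical edge joining the levels $l$ and $l+1$. The mean $w_l$ of $c_h$ on its two triangles is $\bar c,\bar c,c_+$ for $l\equiv0,1,2$ modulo $3$. Let $\lambda<m$ be the harmonic mean of these three numbers.

Let $P_h\in\V_h$ vanish at the origin and increase by $h\lambda/w_l$ from level $l$ to level $l+1$. It tends uniformly to $x_1+x_2$. Let $\nu=(1,1)$ and $\tau=(1,-1)$. Pairing triangles along edges shows that $c_h\nabla P_h$ and $c_h\tau$ are balanced in $\Omega$, with weak limits $\lambda\nu$ and $m\tau$. On a square of level $l$,
\[
\tfrac12\nu\cdot\nabla P_h=\frac\lambda2\Big(\frac1{w_l}+\frac1{w_{l+1}}\Big)=L(c_h),\qquad L(c):=\frac\lambda{\bar c}\Big(1-\frac{c-c_-}{4c_+}\Big).
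\]
Averaging gives $L(m)=1$. The function $G(c)=cL(c)$ satisfies $G'\ge\lambda/(2\bar c)$ on $I$.

Let $\chi_1(t)=\sin(kt/\sqrt{2\lambda})$, $\chi_2(t)=\sin(kt/\sqrt{2m})$ and $\psi_d=\chi_1(\nu\cdot x)+\ii\chi_2(\tau\cdot x)$. Define $A$ by $A\nu=\lambda\nu$ and $A\tau=m\tau$, and choose $g$ so that $\psi(A)=\psi_d$. Set
\[
J(c,\psi)=\norme{\psi-\psi_d}_{L^2}^2+\norme{\nabla\Im(\psi-\psi_d)}_{L^2}^2+\norme{\tfrac12\nu\cdot\nabla\Re\psi-\chi_1'(\nu\cdot x)L(c)}_{L^2}^2 .
\]
The function $u_h=\mathcal I_h\big(\chi_1(P_h)+\ii\chi_2(\tau\cdot x)\big)$ satisfies, uniformly, $u_h\to\psi_d$ and $\nabla u_h-\chi_1'\nabla P_h-\ii\chi_2'\tau\to0$. Thus $J(c_h,u_h)\to0$. By Lemma~\ref{lem:divcurl}, $a(c_h;u_h,\phi_h)-b(\phi_h)\to0$ for every bounded sequence $\phi_h\in\V_h$. Theorem~\ref{thm:stab} gives $\psi_h(c_h)-u_h\to0$ in $H^1$, so $j_h\to0$.

Suppose now that $J(c_n,\psi(c_n))\to0$. Then $\psi(c_n)\wto\psi_d$, and the third term gives $L(c_n)\wto1$, that is, $c_n\wto m$. Along a subsequence, $G(c_n)\wto G_\infty$ and $\Sigma_n\wto\Sigma$. The last two terms of $J$ yield
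\[
\det\Sigma_n=-2\chi_1'\chi_2'\,c_nG(c_n)+o(1)\ \text{ in }L^1,\qquad\det\Sigma=-2\chi_1'\chi_2'\,mG_\infty .
\]
By \eqref{eq:det}, $c_nG(c_n)\wto mG_\infty$. Hence $\int(c_n-m)(G(c_n)-G(m))\to0$, and $c_n\to m$ in $L^2$. So $\psi_d=\psi(m)$. This is impossible, because $\Div(m\nabla\Re\psi_d)+k^2\Re\psi_d=k^2(1-m/\lambda)\Re\psi_d\ne0$. Therefore $j>0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Alessandrini} G. Alessandrini, Strong unique continuation for general elliptic equations in 2D, \emph{J. Math. Anal. Appl.} 386 (2012), 669--676.

\bibitem{Allaire} G. Allaire, \emph{Shape Optimization by the Homogenization Method}, Springer, 2002.

\bibitem{BF} A. Braides and G. A. Francfort, Bounds on the effective behaviour of a square conducting lattice, \emph{Proc. R. Soc. Lond. A} 460 (2004), 1755--1769.

\bibitem{BCM} G. Buttazzo, J. Casado-D\'iaz and F. Maestre, Optimal coefficients for elliptic PDEs, preprint, cvgmt paper 6686, 2024.

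\bibitem{CCLZ} J. Casado-D\'iaz, C. Castro, M. Luna-Laynez and E. Zuazua, Numerical approximation of a one-dimensional elliptic optimal design problem, \emph{Multiscale Model. Simul.} 9 (2011), 1181--1216.

\bibitem{CRS} P.-H. Cocquet, S. Riffo and J. Salomon, Optimization of bathymetry for long waves with small amplitude, arXiv:2003.09135.

\bibitem{DH} K. Deckelnick and M. Hinze, Identification of matrix parameters in elliptic PDEs, \emph{Control Cybernet.} 40 (2011), 957--969.

\bibitem{DS} A. D\'iaz and O. Sigmund, Checkerboard patterns in layout optimization, \emph{Struct. Optim.} 10 (1995), 40--45.

\bibitem{EG} R. Eymard and T. Gallou\"et, H-convergence and numerical schemes for elliptic problems, \emph{SIAM J. Numer. Anal.} 41 (2003), 539--562.

\bibitem{FR} A. Felisi and L. Rondi, Full discretization and regularization for the Calder\'on problem, arXiv:2112.11489.

\bibitem{Groger} K. Gr\"oger, A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations, \emph{Math. Ann.} 283 (1989), 679--687.

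\bibitem{HQ} M. Hinze and T. N. T. Quyen, Matrix coefficient identification in an elliptic equation with the convex energy functional method, arXiv:1510.05489.

\bibitem{NS} J. A. Nitsche and A. H. Schatz, Interior estimates for Ritz--Galerkin methods, \emph{Math. Comp.} 28 (1974), 937--958.

\bibitem{Petersson} J. Petersson, A finite element analysis of optimal variable thickness sheets, \emph{SIAM J. Numer. Anal.} 36 (1999), 1759--1778.

\bibitem{Rondi} L. Rondi, Discrete approximation and regularisation for the inverse conductivity problem, arXiv:1702.03745.

\bibitem{Tartar} L. Tartar, \emph{The General Theory of Homogenization: A Personalized Introduction}, Springer, 2009.

\end{thebibliography}

\end{document}
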